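# How Fast Must Momentum Be Lost in Continuous-time Stochastic Optimisation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many training algorithms combine momentum with data subsampling. Jin, Latz, Liu and Scagliotti modelled them by a damped particle in a randomly switching potential. They proved convergence to the minimiser when mass and learning rate decrease at certain speeds and the potentials are strongly convex with globally Lipschitz gradients. We remove the global Lipschitz assumption and replace the conditions on the mass by a necessary and sufficient one. For strongly convex potentials growing at most like a superquadratic function $F$, convergence is guaranteed exactly when the recursion $R_{n+1}^2=m_nF(R_n)$ almost surely has no solution tending to infinity. Here $m_n$ is the mass at the $n$-th switch. For growth of degree $r>2$, the condition reads $\sum_n(2/r)^n\log(1/m_n)=\infty$, so the critical speed is doubly exponential. Sufficiency extends to non-convex potentials, and we obtain convergence rates. We also identify classes of potentials for which slower decay is enough. Finally, no prescribed mass schedule works for all strongly convex problems, whereas a simple adaptive mass does.

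**Keywords:** stochastic optimisation, momentum, piecewise-deterministic Markov processes, non-Lipschitz gradients, stability thresholds

## 1 Introduction

Training a statistical model usually means minimising an average of many losses, of which an algorithm sees only a few at a time. Momentum is commonly added to speed this up, and most of the supporting theory assumes globally Lipschitz gradients. That assumption excludes Poisson regression, the exponential loss, matrix factorisation and deep linear networks. In this article, we determine how quickly momentum has to be removed when the assumption is dropped.

We first describe the dynamics, then give a motivating example and discuss earlier work, and finally summarise the results.

### 1.1 Optimisation and switched dynamics

We wish to minimise $\bar\Phi=\frac1N\sum_{i=1}^N\Phi_i$ on $\mathbb R^K$, where $N\ge2$. Latz (2021) represented stochastic gradient descent by the *stochastic gradient process*
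$$\dot\xi_t=-\nabla\Phi_{i_t}(\xi_t),$$
where $(i_t)$ is a Markov process on $\{1,\dots,N\}$. Jin, Latz, Liu and Scagliotti (2022), hereafter JLLS, added inertia in the manner of Polyak (1964) and let the mass decrease.

**Definition 1.** Let $\gamma>0$, and let $\eta:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. The *index process* $(i_t)$ jumps to each other state at rate $\gamma\eta(t)$. Let the *mass* $m:[0,\infty)\to(0,1]$ be locally absolutely continuous and non-increasing, with $m(t)\to0$. The *stochastic gradient-momentum process* solves
$$\dot q_t=p_t,\qquad m(t)\dot p_t=-p_t-\nabla\Phi_{i_t}(q_t).\tag{1}$$

The learning rate corresponds to $1/\eta$. The switching times $\tau_1<\tau_2<\cdots$ form a Poisson process with mean function $\Gamma(t)=\gamma(N-1)\int_0^t\eta(s)\,ds$. We write
$$\tau_0=0,\qquad \Delta_n=\tau_{n+1}-\tau_n,\qquad m_n=m(\tau_n).$$

The main theorem of JLLS (Section 3.2) states that $|q_t-\xi_t|\to0$ almost surely. Consequently, when $\eta\to\infty$, the position $q_t$ converges in probability to the minimiser $\theta_*$. No rate is given, and the hypotheses are:

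- **(H1)** Each $\Phi_i$ is $\mu$-strongly convex with a globally Lipschitz gradient.
- **(H2)** $|\dot m|\le\frac14\min(\mu,1)\,m$.
- **(H3)** Almost surely, $\eta(\tau_{n+1})\le C\sqrt n$ and $m_n\le Ce^{-c\sqrt n}$ for all large $n$.

### 1.2 Momentum and steep potentials

The following heuristic shows what can go wrong without (H1). Take
$$\Phi_1(x)=x^2+F(x_+),\qquad \Phi_2(x)=x^2+F((-x)_+),$$
with $F$ convex and superquadratic. Both potentials are minimised at zero, and $\xi_t$ converges exponentially fast.

Now place a particle of mass $m$ at rest at $x=R$ under $\Phi_1$. The steep wall gives it a speed of about $\sqrt{F(R)/m}$. It coasts for a time of about $m$ and stops near $-\sqrt{mF(R)}$. The next switch places it on the opposite wall. This suggests the recursion
$$R_{n+1}^2=m_nF(R_n),\qquad R_n\ge0.\tag{2}$$
We shall prove that (2) describes the worst case exactly, for any number of potentials.

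In discrete time, almost sure convergence of stochastic momentum methods is known for non-convex objectives; see Gadat et al. (2018), Barakat et al. (2021), Qiu et al. (2024) and R. Jin et al. (2025). These analyses use a globally Lipschitz gradient or assume bounded iterates. Josz et al. (2023) allow locally Lipschitz gradients for the deterministic method. Williamson and Stillfjord (2024) weaken smoothness for normalised and softly clipped methods.

Random switching between stable linear flows can be unstable (Benaïm et al., 2014; Lawley et al., 2014). Romano et al. (2026, Appendix A.13) observe oscillations of the heavy ball under adaptively chosen asymmetric quadratic losses, which resemble the example above. The divergence we find also recalls that of Euler's scheme with superlinear coefficients (Hutzenthaler et al., 2011), although (1) involves no discretisation. We know of no earlier necessary and sufficient condition on the mass in (1).

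### 1.3 Assumptions on potentials and learning rate

The first assumption is in force throughout.

**Assumption 1.** Each $\Phi_i\ge1$ has a locally Lipschitz gradient and tends to infinity as $|x|\to\infty$. There are $a\in(0,2]$ and $b\ge0$ such that $x\cdot\nabla\Phi_i(x)\ge a\Phi_i(x)-b$.

Up to an additive constant, every strongly convex function with a locally Lipschitz gradient satisfies this with $a=1$. Non-convex examples include squared losses with weight decay for polynomial models $f$ that are homogeneous of degree $k\geq1$, since $x\cdot\nabla(f-y)^2\ge k(f-y)^2-ky^2$.

The second assumption is used only where stated.

**Assumption 2.** $\log\eta(t)=o(\Gamma(t))$ as $t\to\infty$.

It holds for constant, logarithmic, polynomial and exponential $\eta$, and it follows from (H3).

**Definition 2.** A *growth profile* is a convex, strictly increasing $F\in C^2([0,\infty))$ such that $F(0)=F'(0)=0$ and $\log F(R)/\log R$ is non-decreasing and greater than $2$ for large $R$. The potentials *have growth $F$* if, for some $C$ and all $x,i$,
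$$\Phi_i(x)+|\nabla\Phi_i(x)|\le F\big(C(1+|x|)\big).$$
The schedule $(m,\eta)$ satisfies $(\mathrm M_F)$ if, almost surely, no solution of (2) tends to infinity.

Examples of profiles are $R^r$ with $r>2$, and $e^R-1-R$.

### 1.4 Contributions and main results

- We characterise the schedules for which the conclusions of JLLS hold.

  **Theorem 10 (informal).** *Let $\eta\to\infty$ and let Assumption 2 hold. The process converges in probability to the minimiser, for all strongly convex potentials of growth $F$ and all initial values, if and only if $(\mathrm M_F)$ holds.*

- For polynomial growth, the criterion is a series test.

  **Corollary 11 (informal).** *For $F(R)=R^r$, the condition is $\sum_n(2/r)^n\log(1/m_n)=\infty$ almost surely.*

- Sufficiency needs no convexity: it is enough that $\bar\Phi$ has a single critical point. We also obtain rates, and almost sure convergence to a critical point when there are finitely many (Proposition 5).

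- Further structure permits slower decay, as summarised below. The first row already contains the theorem of JLLS, with (H2) and (H3) deleted.

| Potentials | Condition on the mass | Status |
|---|---|---|
| Lipschitz gradients | $m\to0$ | sufficient (Corollary 6) |
| $\bar\Phi\le M\Phi_i$, any growth | $m\eta\to0$ | sufficient (Theorem 15) |
| degree between $\sigma>2$ and $r>\sigma$ | $\limsup m_n^{-1/n}>r/\sigma$ | sharp constant (Theorem 14) |
| growth $F$ | $(\mathrm M_F)$ | necessary and sufficient (Theorem 10) |
| any growth | adaptive mass | sufficient (Theorem 16); prescribed masses fail (Corollary 12) |

Section 2 reduces convergence to a boundedness property. Section 3 proves the characterisation, Section 4 treats slower and adaptive masses, and Section 5 concludes. Auxiliary results are in the appendices. The constants $c,C>0$ may change from line to line, and differential inequalities hold almost everywhere.

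## 2 Losing momentum along a fixed index path

We first show that every path either settles in a fixed ball or has energy tending to infinity. We then study the paths of the first kind.

### 2.1 Capture

Write $g_t=\nabla\Phi_{i_t}(q_t)$ and $H_t=\frac12m(t)|p_t|^2+\Phi_{i_t}(q_t)$. Between switches, $\dot H=-(1-\dot m/2)|p|^2$, so $0\ge\dot H\ge-(2-\dot m)H/m$. If there is no switch in $(s,t]$, then
$$m(t)e^{-2(t-s)/m(t)}H_s\le H_t\le H_s.\tag{3}$$
The same bounds hold for $H-1$. In particular, (1) has a unique global solution.

To avoid any bound on $\dot m$, we use the coasting time $h$ and the coasting endpoint $z$:
$$h(t)=\int_t^\infty\exp\Big(-\int_t^s\frac{du}{m(u)}\Big)ds,\qquad w=\frac hm,\qquad z=q+hp.$$
Such weights are used for time-dependent damping by Attouch and Cabot (2017), and $z$ is an analogue of the auxiliary iterate of Ghadimi et al. (2015). Since $m$ is non-increasing,
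$$0<w\le1,\qquad\dot h=w-1,\qquad\int_t^\infty(1-w)\,ds\le m(t),\qquad\dot z=-wg.\tag{4}$$
We need two variants of the Lyapunov function of JLLS:
$$W=\tfrac12|z|^2+\tfrac12mh|p|^2,\qquad V=\tfrac12|q|^2+h\,q\cdot p+2hH.$$
The function $W$ is continuous at switches, whereas $V$ jumps.

**Lemma 3.** *We have $\frac14|q|^2\le W\le V\le|q|^2+3mH$. Between switches,*
$$\dot V\le-aH+b,\qquad \dot W\le-w\big(a\Phi_{i_t}(q)+\tfrac12m|p|^2-b-2m|g|^2\big).$$

**Proof.** The first chain follows from $h\le m$, from $|q|^2\le2|z|^2+2h^2|p|^2$, and from $V-W=2h\Phi_{i_t}(q)+\frac12h(m-h)|p|^2$. Using (4), we compute
$$\dot V=-2(1-w)H-w\big(m|p|^2+q\cdot g\big)+h\dot m|p|^2\le-aH+b.$$
Since $mh$ is non-increasing,
$$\dot W\le-wq\cdot g-(1+w)h\,p\cdot g-h|p|^2\le-w\big(q\cdot g+m|p|^2-2m|p||g|\big).$$
Now apply Assumption 1 and $2|p||g|\le\frac12|p|^2+2|g|^2$. ∎

By coercivity and Lemma 3, there is a constant $W_*$ such that $W\ge W_*$ implies $\frac a2H\ge b+1$. Put $R_*=2\sqrt{W_*}$ and $G_*=\max_i\max_{|x|\le R_*}|\nabla\Phi_i(x)|$, and define
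$$L(R)=\frac4a\max_i\ \max_{|x|^2\le4(R+W_*+1)}\frac{|\nabla\Phi_i(x)|^2}{\Phi_i(x)}.$$
We call a path *captured* if $|q_t|\le R_*$ and $|p_t|\le G_*+1$ for all $t$ beyond some time $t_0$.

**Proposition 4.** *If $m(T)L(W_T)\le1$ for some $T$, the path is captured. On a path that is not captured, $W_t$, $V_t$ and $H_t$ tend to infinity.*

**Proof.** For $t\ge T$, as long as $W_t\le W_T+W_*+1$, we have $2m|g|^2\le\frac a2\Phi_{i_t}(q)$. Lemma 3 then gives $\dot W\le-w(\frac a2H-b)$, which is at most $-w$ whenever $W\ge W_*$. Hence $W$ never exceeds $\max(W_T,W_*)$.

Since $\int^\infty w=\infty$, eventually $W\le W_*$, and so $|q|\le R_*$. From then on, $m\frac d{dt}|p|\le G_*-|p|$, and the path is captured.

If the path is not captured, then $L(W_t)>1/m(t)\to\infty$. As $L$ is finite and non-decreasing, $W_t\to\infty$. Lemma 3 and coercivity give the other two limits. ∎

### 2.2 Longtime behaviour after capture

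**Proposition 5.** *Suppose that the process is captured almost surely.*

1. *If each $\Phi_i$ is $\mu$-strongly convex, then almost surely*
$$|q_t-\xi_t|=O\Big(\int_0^te^{-\mu(t-s)}m(s)\,ds\Big)\to0.$$
2. *If $\eta\to\infty$ and $\theta_*$ is the only critical point of $\bar\Phi$, then $q_t\to\theta_*$ in probability. If also $(x-\theta_*)\cdot\nabla\bar\Phi(x)\ge\mu|x-\theta_*|^2$ near $\theta_*$ for some $\mu>0$, then*
$$|q_t-\theta_*|=O_{\mathbb P}\big(\eta(t/2)^{-1/2}+m(t/2)+e^{-ct}\big).$$
3. *If $\eta(t)/\log t\to\infty$ and $\bar\Phi$ has finitely many critical points, then $q_t$ converges almost surely to one of them.*

**Proof.** We work at times $t\ge t_0$, where $|z-q|\le Cm$.

(1) By (4), strong convexity and the local Lipschitz property,
$$\tfrac d{dt}|z-\xi|\le-\mu|z-\xi|+Cm+G_*(1-w).$$
Thus $y=|z-\xi|+G_*h$ satisfies $\dot y\le-\mu y+Cm$. Grönwall's inequality gives the claim, because both $e^{-\mu t}$ and $m(t)$ are bounded by a multiple of the stated integral for $t\ge1$.

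(2) Fix $T>0$. Let $\zeta_s$ be the flow of $-\nabla\bar\Phi$, and put
$$D_t=\max_j\sup_{s\le T}\Big|\int_t^{t+s}\big(\mathbf 1_{\{i_u=j\}}-\tfrac1N\big)du\Big|.\tag{5}$$
By (4), $q_{t+s}-q_t=-\int_t^{t+s}g_u\,du+O(m(t))$. Each map $u\mapsto\nabla\Phi_j(q_u)$ is bounded and Lipschitz with deterministic constants. Integration by parts therefore gives
$$\Big|\int_t^{t+s}\big(g_u-\nabla\bar\Phi(q_u)\big)du\Big|\le C_TD_t\qquad(s\le T).$$
The gradient flow stays in a compact sublevel set, so Grönwall's inequality yields
$$\sup_{s\le T}|q_{t+s}-\zeta_s(q_t)|\le C_T\big(m(t)+D_t\big).\tag{6}$$

If $\theta_*$ is the only critical point, then $\zeta_T\to\theta_*$ uniformly on $\{|x|\le R_*\}$ as $T\to\infty$. By Lemma 18, $\mathbb ED_t\le C_T\eta(t)^{-1/2}$. Convergence in probability follows from (6).

Under the additional hypothesis, we can choose $T$ such that $|\zeta_T(x)-\theta_*|\le\frac12|x-\theta_*|$ on this ball. Let $n=\lfloor t/(2T)\rfloor$. On the event $\{t_0\le t/2\}$, iterating (6) gives
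$$|q_t-\theta_*|\le C2^{-n}+C\sum_{k=1}^n2^{-k}\big(m(t-kT)+D_{t-kT}\big),$$
which proves the rate.

(3) By Lemma 18, $D_t\to0$ almost surely for every $T$. In view of (6), the result in Appendix B applies. ∎

**Corollary 6.** *If the gradients are globally Lipschitz, every path is captured, and Proposition 5 applies.*

**Proof.** A non-negative function with a Lipschitz gradient satisfies $|\nabla\Phi_i|^2\le C\Phi_i$. Hence $L$ is bounded, and Proposition 4 applies because $m\to0$. ∎

## 3 Losing momentum at the critical speed

Fix a growth profile $F$, and put
$$\phi(y)=\tfrac12\log F(e^y),\qquad\ell_n=\tfrac12\log(1/m_n).$$
In logarithmic variables, (2) reads $y_{n+1}=\phi(y_n)-\ell_n$. Since $\phi(y)/y$ is eventually non-decreasing and greater than one, there are $\rho>1$ and $y_*>0$ such that
$$\phi(y)\ge\rho y,\qquad\phi(y+s)\ge\phi(y)+\rho s,\qquad\phi(ky)\ge k\phi(y)\tag{7}$$
for all $y\ge y_*$, $s\ge0$ and $k\ge1$.

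### 3.1 Losing momentum fast enough

**Proposition 7.** *If the potentials have growth $F$ and $(\mathrm M_F)$ holds, then almost surely the process is captured for every initial value.*

**Proof.** Consider a path that is not captured, and let $Y_n=(V_{\tau_n-})^{1/2}$. By Proposition 4 and Lemma 3, $Y_n\to\infty$, and eventually $V$ is non-increasing between switches.

At time $\tau_n$, the function $V$ increases by at most $2m_n\max_i\Phi_i(q_{\tau_n})$. Moreover, $|q_{\tau_n}|\le2Y_n$ and $W_{\tau_n}\le Y_n^2$. Hence, for large $n$,
$$Y_{n+1}^2\le Y_n^2+2m_nF(CY_n),\qquad 1<m_nL(Y_n^2)\le Cm_nF(CY_n)^2.$$
Put $y_n=\log Y_n$ and $\phi_n=\phi(y_n+C)$. For large $n$, these inequalities give
$$y_{n+1}\le\max(y_n,\phi_n-\ell_n)+C,\qquad\ell_n\le3\phi_n.$$
With $c=(1-1/\rho)/3$, we have $y_n\le\phi_n/\rho\le\phi_n-c\ell_n$. Therefore
$$y_{n+1}\le\phi(y_n+C)+C-c\ell_n.$$
By Lemma 17(1), some solution of (2) tends to infinity. Under $(\mathrm M_F)$, this has probability zero. ∎

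### 3.2 Losing momentum too slowly

We say that a path *diverges* if $|q_t|\to\infty$ as $t\to\infty$ outside a set of times of finite Lebesgue measure. Divergence with positive probability rules out convergence in probability, since Fatou's lemma gives
$$\liminf_{t\to\infty}\int_t^{t+1}\mathbb P(|q_s-\theta_*|>1)\,ds\ge\mathbb P(\text{divergence}).$$
It also rules out $|q_t-\xi_t|\to0$ almost surely, because $\xi$ is bounded under Assumption 1.

To match (2), we need an example in which *every* switch throws the particle. In $\mathbb R^2$, let $u_1,\dots,u_N$ be equally spaced unit vectors. Consider the closed cones with axes $u_i$ and half-angle $\alpha=\pi/(2N)$, and let $\nu_i^\pm$ be their outer unit normals. Define
$$U_i(x)=F\big((\nu_i^+\cdot x)_+\big)+F\big((\nu_i^-\cdot x)_+\big),\qquad\Phi_i(x)=1+\tfrac18|x|^2+U_i(x).\tag{8}$$
These are ridge-regularised hinge-type losses. They are strongly convex, have locally Lipschitz gradients, and are all minimised at zero. They have growth $F$, because $F'(R)\le F(R+1)$ and $kF(R)\le F(kR)$ for $k\ge1$.

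For some $c_0\in(0,1]$ and all $i\ne j$,
$$-u_i\cdot\nabla U_i\ge\sin\alpha\,|\nabla U_i|,\qquad U_i(x)\le|x||\nabla U_i(x)|,\qquad\max\{U_i(x),U_j(x)\}\ge F(c_0|x|).\tag{9}$$
The first inequality holds because $u_i\cdot\nu_i^\pm=-\sin\alpha$. The second follows from convexity and $U_i(0)=0$. The third follows from compactness of the unit circle, since distinct cones meet only at zero.

Put $E=H-1$ and $S=(m|p|^2+\frac14|q|^2)^{1/2}$, so that $E=\frac12S^2+U_{i_t}(q)$. The next lemma shows that energy stored in a wall is converted into distance.

**Lemma 8.** *For the potentials (8), there is $c_1\in(0,1]$ with the following property. If $0<\varepsilon\le\min(\Delta_n,e^{-\Delta_n},m_{n+1})$, then*
$$|q_t|\ge c_1\varepsilon^4\sqrt{E_{\tau_n}}-3S_{\tau_n}\qquad(\tau_n+\varepsilon\le t\le\tau_{n+1}).$$

**Proof.** Shift time so that $\tau_n=0$, and let $i$ be the current index. With $f=-\nabla U_i(q)$, the equation of motion is $m\ddot q+\dot q+q/4=f$.

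We first bound the impulse $P=\int_0^{\varepsilon/2}|f|\,dt$ from below. Since $\frac d{dt}\frac12S^2\le p\cdot f\le S|f|/\sqrt\varepsilon$, we have
$$S\le\bar S:=S_0+P/\sqrt\varepsilon\qquad\text{on }[0,\varepsilon/2].$$
On this interval, (3) gives $E\ge\varepsilon E_0/e$, and (9) gives $U_i(q)\le2\bar S|f|$. Integrating $E=\frac12S^2+U_i(q)$, we find
$$\frac{\varepsilon^2}{2e}E_0\le\frac\varepsilon4\bar S^2+2\bar SP\le3\bar S^2.$$
Hence $P\ge\sqrt\varepsilon\,(\varepsilon\sqrt{E_0}/5-S_0)$.

Now regard $f$ as a given forcing term and write $q=q^0+q^1$. Here $q^0$ solves the unforced linear equation with the original initial data, so $|q^0|\le2S_0$. The functions $x=u_i\cdot q^1$ and $v=\dot x+x/2$ start at zero and satisfy
$$\dot x=-\tfrac12x+v,\qquad\dot v=-\Big(\frac1m-\frac12\Big)v+\frac14\Big(\frac1m-1\Big)x+\frac{u_i\cdot f}m.$$
The off-diagonal coefficients and the forcing are non-negative, so $x,v\ge0$. It follows that $\dot v\ge-v/\varepsilon+\sin\alpha\,|f|$. Thus $v\ge P\sin\alpha/e$ on $[\varepsilon/2,\varepsilon]$. For $\varepsilon\le t\le\Delta_n$,
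$$x_t=\int_0^te^{-(t-s)/2}v_s\,ds\ge\frac{\sin\alpha}{2e}\,\varepsilon^2P.$$
We conclude from $|q_t|\ge x_t-2S_0$ and the bound on $P$. ∎

**Proposition 9.** *Let Assumption 2 hold and let $(\mathrm M_F)$ fail. Take the potentials (8) and a unit vector $u_0$ outside all the cones. Start from $q_0=Ru_0$ and $p_0=0$. Then the probability of divergence tends to one as $R\to\infty$.*

**Proof.** Each step of (2) is an increasing bijection of $[0,\infty)$. The existence of a solution tending to infinity is therefore unaffected by changing finitely many $m_n$. Since $(\Gamma(\tau_n))$ is a random walk, the Hewitt–Savage zero-one law shows that such a solution exists almost surely. Fix an index path on which it exists and on which Lemma 18(1) holds.

Set
$$\varepsilon_n=\min(\Delta_n,e^{-\Delta_n},m_{n+1},2^{-n}),\qquad\delta_n=\tfrac17c_0c_1\varepsilon_n^4,\qquad\lambda_n=\log(1/\delta_n).$$
By Lemma 18(1), $\lambda_n\le8\ell_{n+1}+O(n+1)$. Lemma 17(2) thus provides $y_n\ge y_*$, with $y_n\to\infty$, such that
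$$y_{n+1}\le\phi(y_n)-\frac\rho{\rho-1}(\lambda_n+\lambda_{n+1})\qquad(n\ge0).\tag{10}$$
None of these quantities depends on $R$.

Let $Z_n=\sqrt{E_{\tau_n}}$ and $x_n=\log(\delta_nZ_n)$. We prove by induction that, for all sufficiently large $R$,
$$x_n\ge y_n,\qquad S_{\tau_n}\le2\delta_nZ_n\qquad(n\ge0).\tag{11}$$
For $n=0$, this follows from $S_0=R/2$, $Z_0^2\ge F(cR)$ and the superquadratic growth of $F$.

Assume (11) for some $n$. Lemma 8 gives
$$c_0|q_t|\ge\delta_nZ_n\ge e^{y_n}\qquad(\tau_n+\varepsilon_n\le t\le\tau_{n+1}).\tag{12}$$
At $q_{\tau_{n+1}}$, the old wall potential is at most $Z_n^2$ and the new one is at most $Z_{n+1}^2$. By (9) and (12),
$$\max(Z_n,Z_{n+1})\ge e^{\phi(x_n)}.$$
On the other hand, (7) and (10) imply
$$\phi(x_n)-x_n\ge(1-1/\rho)\phi(y_n)>\lambda_n+\lambda_{n+1}.$$
This says that $e^{\phi(x_n)}>Z_n/\delta_{n+1}\ge Z_n$. The maximum must therefore be $Z_{n+1}$, and we obtain
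$$S_{\tau_{n+1}}\le\sqrt2Z_n\le2\delta_{n+1}Z_{n+1},\qquad x_{n+1}\ge\phi(y_n)-\lambda_{n+1}\ge y_{n+1}.$$
This proves (11). Since $\sum\varepsilon_n\le2$, divergence follows from (12). Thus almost every index path leads to divergence for all sufficiently large $R$. ∎

### 3.3 The characterisation

We can now state the main result.

**Theorem 10.** *Let $F$ be a growth profile, let $N\ge2$, and let Assumption 2 hold. The following are equivalent, where statements 2–4 range over all dimensions and initial values.*

1. *The schedule satisfies $(\mathrm M_F)$.*
2. *For all potentials of growth $F$ satisfying Assumption 1, the process is captured almost surely, so that Proposition 5 applies.*
3. *For all such potentials that are strongly convex, $|q_t-\xi_t|\to0$ almost surely.*

*If $\eta\to\infty$, they are also equivalent to:*

4. *For all such potentials that are strongly convex, $q_t\to\theta_*$ in probability.*

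**Proof.** Proposition 7 shows that 1 implies 2. Proposition 5 shows that 2 implies 3 and 4. If 1 fails, Proposition 9 contradicts both 3 and 4. ∎

Assumption 2 was used only for necessity.

**Corollary 11.** *For $F(R)=R^r$ with $r>2$, condition $(\mathrm M_F)$ is equivalent to*
$$\sum_{n=0}^\infty\Big(\frac2r\Big)^n\log\frac1{m_n}=\infty\qquad\text{almost surely}.\tag{13}$$
*It holds if $\limsup_{t\to\infty}\Gamma(t)^{-1}\log\log(1/m(t))>\log(r/2)$, and fails if this upper limit is smaller than $\log(r/2)$.*

**Proof.** The positive solutions of (2) are given by
$$\log R_n=(r/2)^n\Big(\log R_0-\sum_{j<n}(2/r)^{j+1}\ell_j\Big).$$
One of them tends to infinity exactly when the series converges. The last assertion is the root test, combined with $\Gamma(\tau_n)\sim n$ and the monotonicity of $m$. ∎

**Example 1.** The mass $m(t)=\exp(-e^{c\Gamma(t)})$ satisfies (13) exactly when $c\ge\log(r/2)$. At equality, the terms of the series are $(r/2)^{\Gamma(\tau_n)-n}$. They do not tend to zero, because the exponent is a centred random walk.

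**Example 2.** Under (H2), $\log(1/m_n)=O(n)$, so (13) fails for every $r>2$. Hence every schedule satisfying (H2) and (H3) fails on some strongly convex problem of growth $R^r$, however close $r$ is to $2$.

**Corollary 12.** *For every schedule satisfying Assumption 2, there are strongly convex potentials and an initial value for which the process diverges with positive probability.*

**Proof.** Let $t_n=\Gamma^{-1}(2n)$, so that almost surely $\tau_n\le t_n$ for large $n$. Choose increasing integers $k_n\ge n$ with $2^{k_n}m(t_n)\ge(n+1)^2$, and put
$$F(R)=\sum_{n\ge3}(2R/n)^{k_n}.$$
This is an entire function with infinitely many positive coefficients and no negative ones. Hence $\phi$ is convex and $\phi'\to\infty$. For $y\ge1$, convexity gives $y\phi'(y)-\phi(y)\ge\phi'(y)-\phi(1)$. So $\phi(y)/y$ eventually increases to infinity, and $F$ is a growth profile.

For large $n$, we have $m_nF(n)\ge(n+1)^2$. Thus (2) has a solution with $R_n\ge n$ for large $n$, and Proposition 9 applies. ∎

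## 4 Losing momentum more slowly

The example (8) has quadratic valleys, potentials of very different sizes, and a mass that ignores the trajectory. We now remove each of these features in turn.

### 4.1 Superquadratic lower bounds

Fix $2<\sigma<r$. We consider potentials of growth $R^r$ that also satisfy $\Phi_i(x)\ge c|x|^\sigma$. The relevant counterexample is
$$\Phi_i=Q+U_i,\qquad Q(x)=1+\tfrac18|x|^2+|x|^\sigma,\tag{14}$$
with $U_i$ as in (8) and $F(R)=R^r$. Here the particle oscillates, so a switch might find it near the origin. A multiplier estimate in the style of Morawetz (1968) shows that this is unlikely.

**Lemma 13.** *For the potentials (14), let $J$ be an interval of length at most $\varepsilon$ on which the index is constant and $m\ge\varepsilon$. For $0<\delta\le\varepsilon/64$, the set*
$$\{t\in J:\ H_t\ge1/\delta,\ |q_t|\le\delta H_t^{1/\sigma}\}$$
*has measure at most $C\delta\varepsilon^{-3/2}$, where $C$ depends only on $N$ and $\sigma$.*

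**Proof.** Let $\bar H$ be the energy at the start of $J$. We may assume $\bar H\ge1/\delta$, and we put $R=\delta\bar H^{1/\sigma}$. By (3), $\varepsilon\bar H/8\le H\le\bar H$ on $J$. If $|q|\le R$, then $Q(q)\le2+2R^\sigma\le4\delta\bar H$, and so $H-Q(q)\ge\varepsilon\bar H/16$.

Let $i$ be the current index, let $f=-\nabla U_i(q)$, and define the bounded vector field
$$\chi(x)=\frac x{\sqrt{R^2+|x|^2}}+\frac{2u_i}{\sin\alpha}.$$
By (9), $f\cdot\chi\ge|f|$. The matrix $D\chi$ is positive definite, and its eigenvalues are at least $1/(3R)$ for $|x|\le R$. Using (9) again,
$$\begin{aligned}\frac d{dt}\big(mp\cdot\chi(q)\big)&=mp\cdot D\chi\,p+f\cdot\chi+(\dot m-1)p\cdot\chi-\nabla Q\cdot\chi\\&\ge\frac{H-Q(q)}{3R}\mathbf 1_{\{|q|\le R\}}-C(1+|\dot m|)|p|-C\bar H^{1-1/\sigma}.\end{aligned}$$
We integrate over $J$, using $|p|\le\sqrt{2\bar H/\varepsilon}$, $\int_J(1+|\dot m|)\le2$ and $\sigma>2$. This yields
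$$\frac{\varepsilon\bar H}{48R}\,\big|\{t\in J:|q_t|\le R\}\big|\le C\varepsilon^{-1/2}\bar H^{1-1/\sigma},$$
which proves the claim. ∎

**Theorem 14.** *Let Assumption 2 hold, and put $\Lambda=\limsup_{t\to\infty}\Gamma(t)^{-1}\log(1/m(t))$.*

1. *If $\Lambda>\log(r/\sigma)$, the process is captured almost surely for all potentials of growth $R^r$ with $\Phi_i(x)\ge c|x|^\sigma$.*
2. *If $\Lambda<\log(r/\sigma)$, then for the potentials (14) the probability of divergence tends to one as $|q_0|\to\infty$.*

**Proof.** Almost surely, $\limsup_nm_n^{-1/n}=e^\Lambda$, and $\log\Delta_n=o(n)$ by Lemma 18(1).

(1) A switch raises $H$ to at most $CH^{r/\sigma}$. Hence $\log V_{\tau_n}\le C(r/\sigma)^n$.

Suppose that the path is not captured. On $[\tau_n,\tau_{n+1})$ with $n$ large, we have $\dot V\le-aH/2$ and $1\le V\le C(H^{2/\sigma}+m_nH)$. It follows that
$$\dot V\le-c\min(V^{\sigma/2},V/m_n),\qquad\frac d{dt}\big(m_n\log V-V^{1-\sigma/2}\big)\le-c.$$
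Integration gives
$$c\Delta_n\le Cm_n(r/\sigma)^n+(V_{\tau_{n+1}-})^{1-\sigma/2}.$$
Along a subsequence, $m_n(r/\sigma)^n$ is exponentially small, and therefore $V_{\tau_{n+1}-}\le e^{o(n)}$. Since $L$ grows at most polynomially, $m_{n+1}L(W_{\tau_{n+1}})\to0$ along this subsequence. This contradicts Proposition 4.

(2) For large $k$, put $\delta(t)=e^{-k(1+\Gamma(t))}$. Call a time $t$ *bad* if $H_{t-}\ge1/\delta(t)$ and $|q_t|\le\delta(t)H_{t-}^{1/\sigma}$.

The blocks $\{t:j\le\Gamma(t)<j+1\}$ have bounded length. On the $j$-th block, both $m$ and $1/\dot\Gamma$ are at least $\varepsilon_j=e^{-C(j+1)}$. Split this block into switch-free intervals of length at most $\varepsilon_j$; the expected number needed is at most $C/\varepsilon_j$. The set of bad times is predictable, so Lemma 13 gives
$$\mathbb E\,\#\{n\ge1:\tau_n\text{ is bad}\}=\mathbb E\int_0^\infty\mathbf 1_{\{t\text{ bad}\}}\dot\Gamma(t)\,dt\le C\sum_{j\ge0}\varepsilon_j^{-7/2}e^{-k(j+1)}.\tag{15}$$
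The right-hand side tends to zero as $k\to\infty$, uniformly in the initial value. As $\dot\Gamma\ge\dot\Gamma(0)>0$, the bad times also have finite total length almost surely.

Choose $\vartheta\in(e^\Lambda,r/\sigma)$. There is an almost surely finite $B$, depending on $k$ and the index path but not on the initial value, such that for all $n$,
$$\frac{2\Delta_n}{m_{n+1}}+\log\frac1{m_{n+1}}\le B\vartheta^n,\qquad\log\frac1{c_0\delta(\tau_{n+1})}\le B\vartheta^n.$$
Let $A$ be a large multiple of $B$. Suppose that no switching time is bad and that $\log H_{\tau_n}\ge A\vartheta^n$. By (3), $\log H\ge(A-B)\vartheta^n$ until the next switch. Since $\tau_{n+1}$ is not bad,
$$\log F(c_0|q_{\tau_{n+1}}|)\ge\frac r\sigma\log H_{\tau_{n+1}-}-rB\vartheta^n.$$
If $A/B$ is large enough, the right-hand side exceeds both $\log H_{\tau_{n+1}-}$ and $A\vartheta^{n+1}$. The maximum in (9) is then attained by the new potential, and $\log H_{\tau_{n+1}}\ge A\vartheta^{n+1}$.

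By induction, if $\log H_0\ge A$ and no switching time is bad, then $|q_t|\ge\delta(t)H_{t-}^{1/\sigma}\to\infty$ outside the bad times. Let first $|q_0|\to\infty$ and then $k\to\infty$, using (15). ∎

### 4.2 Potentials of comparable size

**Theorem 15.** *Suppose that $\bar\Phi\le M\Phi_i$ for all $i$ and that*
$$\limsup_{t\to\infty}m(t)\eta(t)<\frac a{2\gamma NM}.$$
*Then the process is captured almost surely.*

**Proof.** Switching contributes $2\gamma N\eta h(\bar\Phi-\Phi_i)\le2\gamma NMm\eta H$ to the drift of $V$. By Lemma 3, the total drift is at most $-cH+b$ for large times.

For a large integer $s$, let $T_s$ be the first time $t\ge s$ at which $cH_t\le b+1$. Then $V_{t\wedge T_s}+t\wedge T_s$, for $t\ge s$, is a non-negative local supermartingale. It has a finite limit almost surely, so $T_s<\infty$. Hence $H_t$ does not tend to infinity, and Proposition 4 applies. ∎

Hypothesis (H3) implies $m\eta\to0$. The schedules of JLLS therefore remain valid for comparable potentials of arbitrarily fast growth.

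### 4.3 Adaptive mass

JLLS name adaptivity as a direction for further research. The rule below accumulates squared sampled gradients, as AdaGrad does (Duchi et al., 2011), but uses them to reduce the mass.

**Theorem 16.** *Let $\lambda>0$ and $m(0)\in(0,1]$, and couple (1) with*
$$\dot m=-\big(\lambda+|\nabla\Phi_{i_t}(q_t)|^2\big)m.$$
*Under Assumption 1 alone, every path is captured, and the conclusions of Proposition 5 hold.*

**Proof.** Between switches, $H$ is non-increasing. So $q$ is bounded on bounded time intervals, $m$ stays positive, and the solution is global. Moreover, $m(t)\le e^{-\lambda t}$.

All estimates involving the mass in Section 2 are pathwise, so they apply to the realised function $m$. Since $m|g|^2\le-\dot m$, Lemma 3 shows that $W+2m$ is non-increasing while $W\ge W_*$. Thus $W_t\le\max(W_0,W_*)+2$, and the path is captured by Proposition 4. ∎

After capture the gradients are bounded, so this mass decays only exponentially in time.

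## 5 Conclusions

We have determined, for every growth profile, exactly which prescribed masses guarantee convergence of the stochastic gradient-momentum process. With Lipschitz gradients, any vanishing mass suffices. For growth of degree $r>2$, the critical decay is doubly exponential in the number of switches. It becomes singly exponential under a lower bound of degree $\sigma\in(2,r)$. Without a growth bound, the mass has to react to the trajectory.

The necessity statements concern the worst case in a class, and an individual problem may tolerate slower decay. We have not treated equality in Theorem 14, the optimality of Theorem 15, or time discretisations.

## Appendix A. Auxiliary results

**Lemma 17.**

1. *Suppose that $y_n\to\infty$ and $y_{n+1}\le\phi(y_n+C)+C-c\ell_n$ for large $n$, where $c\in(0,1]$ and $C\ge0$. Then some solution of (2) tends to infinity.*
2. *Suppose that some solution of (2) tends to infinity, and let $k\ge1$. Then there are $y_n\ge y_*$ with $y_n\to\infty$ and*
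$$y_{n+1}\le\phi(y_n)-k\ell_{n+2}-k(n+1)\qquad(n\ge0).$$

**Proof.** (1) Put $s=2C/(\rho-1)$ and $y_n'=(y_n+C+s)/c$. By (7), for large $n$,
$$c\,\phi(y_n')\ge\phi(y_n+C)+\rho s\ge y_{n+1}+C+s+c\ell_n=c(y_{n+1}'+\ell_n).$$
By monotonicity, the solution with $\log R_{n_0}=y'_{n_0}$, for large $n_0$, satisfies $\log R_n\ge y_n'$ for all $n\ge n_0$.

(2) Increasing $R_0$, we may assume $\log R_n\ge y_*$ for all $n$. Let $s_n=k\sum_{j\ge n}\rho^{n-j-1}(j+1)$, so that $\rho s_n=s_{n+1}+k(n+1)$. For $y_n=k\log R_{n+2}+s_n$, property (7) gives
$$\phi(y_n)\ge k\phi(\log R_{n+2})+\rho s_n=y_{n+1}+k\ell_{n+2}+k(n+1).\qquad∎$$

**Lemma 18.**

1. *Almost surely, $\Gamma(\tau_n)\sim n$ and $\Delta_n=O(\log n)$. Under Assumption 2, also $\log\Delta_n=o(n)$.*
2. *The quantity (5) satisfies $\mathbb ED_t\le C_T\eta(t)^{-1/2}$. If $\eta(t)/\log t\to\infty$, then $D_t\to0$ almost surely.*

**Proof.** (1) The increments $\Gamma(\tau_{n+1})-\Gamma(\tau_n)$ are independent standard exponential variables. The law of large numbers gives $\Gamma(\tau_n)\sim n$. By the Borel–Cantelli lemma, the increments eventually lie in $[n^{-2},2\log n]$. The remaining claims follow from
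$$\frac{n^{-2}}{\dot\Gamma(\tau_{n+1})}\le\Delta_n\le\frac{2\log n}{\dot\Gamma(0)}.$$

(2) Let $\kappa=\gamma N\eta$ and $Y_u=\mathbf 1_{\{i_u=j\}}-1/N$. Then $dY=-\kappa Y\,du+d\mathcal M$ for a martingale $\mathcal M$, so
$$\int_t^{t+s}Y_u\,du=-\int_t^{t+s}\frac{dY}\kappa+\int_t^{t+s}\frac{d\mathcal M}\kappa.$$
Integration by parts bounds the first term in absolute value by $2/\kappa(t)$. For $s\le T$, the second term has jumps bounded by $1/\kappa(t)$ and predictable variation at most $T/\kappa(t)$.

Freedman's inequality states that a martingale starting at zero, with jumps bounded by $d$ and predictable variation at most $v$, reaches absolute value $x$ with probability at most $2\exp(-x^2/(2(v+dx)))$. See Freedman (1975) and, in continuous time, Shorack and Wellner (1986, Appendix B). Therefore
$$\mathbb P\big(D_t>x+2/\kappa(t)\big)\le2N\exp\Big(-\frac{\kappa(t)x^2}{2(T+x)}\Big).$$
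Since $D_t\le T$, integration gives the bound on $\mathbb ED_t$. For the almost sure statement, apply the Borel–Cantelli lemma at integer times, with $T+1$ in place of $T$. ∎

## Appendix B. Asymptotic pseudotrajectories

We use the following special case of Benaïm (1999, Theorem 5.7 and Corollary 6.6). Let $\zeta$ be the gradient semiflow of a coercive function with a locally Lipschitz gradient and finitely many critical points. Suppose that a bounded continuous path $q$ satisfies
$$\lim_{t\to\infty}\sup_{s\le T}|q_{t+s}-\zeta_s(q_t)|=0\qquad\text{for every }T>0.$$
Then $q_t$ converges to a critical point.
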